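# Inference on the Optimal Value in Matrix Completion Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one tell how much the best personalized policy would earn, when there are no covariates and too few observations to learn that policy precisely? We answer this question for the two-armed matrix completion bandit on a $d\times d$ grid with horizon $d\log^3d\le T\le d^2$. Suppose the treatment effect has rank $q\ge2$ and its latent factors have bounded densities. Then the minimax error for the optimal value, over all adaptive policies and all estimators, is of exact order
$$T^{-1/2}+\big(d/(T\log d)\big)^{(q+2)/4}.$$
The parametric rate is therefore attainable if and only if $T\gtrsim(d/\log d)^{1+2/q}$, although a learned policy can lose order $d/T$ per request however it is trained. Above this threshold we construct asymptotically exact confidence intervals of the oracle width. The estimator runs in polynomial time and is compatible with regret $\widetilde O(\sqrt{dT})$. For two low-rank arms with diverse factors and $T\le d^{8/5}$, it is compatible with the optimal regret $\widetilde O(d)$.

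## 1 Introduction

Contextual bandits personalize decisions through observed covariates. Duan, Li and Xia (2024) showed that personalization is possible without them. In their *matrix completion bandit* (MCB), a request is an entry of a $d\times d$ grid and each action has a low-rank matrix of expected rewards. They obtained regret $\widetilde O(d^{1/3}T^{2/3})$, together with confidence intervals for a prespecified linear form whose width decays as $T^{-1/3}$.

A decision maker also needs a quantity that is not a linear form: the *optimal value* $V^*$, the average reward of the best personalized policy. The two applications of that paper show why.

*Parking pricing.* A city that prices each block and hour wants to know how close pricing can possibly bring occupancy to its target. This determines whether better pricing will suffice or more spaces are needed.

*Supermarket discount.* A retailer wants to know how much profit its current discount rule forgoes. This determines whether further experiments are worth running.

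The standard method evaluates a learned policy and argues that its shortfall is $o(T^{-1/2})$. In the MCB each row is seen about $T/d$ times, and the shortfall is of order $d/T$. The argument therefore needs $T\gg d^2$, that is, many observations of every entry. It fails throughout the regime for which matrix completion is intended.

We show that root-$T$ inference is nevertheless possible far below $d^2$, and we determine where it stops being possible. The reason is that an inner product of two independent $q$-dimensional vectors has a smooth distribution, even if the two vectors have rough distributions. A latent factor model thus has regularity that the usual margin condition does not record.

### 1.1 Main contributions

*Minimax rate and root-$T$ threshold.* Theorems 2 and 4 give the minimax rate for $V^*$, including the logarithm. The lower bound holds for every adaptive policy. For two rank-$r$ arms with separate factors, $q=2r$ and the threshold is $(d/\log d)^{1+1/r}$. Its exponent decreases with the rank: it is $2$ for $r=1$, $3/2$ for $r=2$ and $6/5$ for $r=5$.

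*Debiasing to all orders.* We estimate nonlinear functions of the entries by sums over matchings between row and column observations. This requires no knowledge of the noise distribution, and the baseline reward matrix need not have low rank. Above the threshold, the estimator is asymptotically normal. Its variance is that of an oracle who plays the optimal policy and averages the rewards (Theorem 3).

*Optimal inference with small regret.* We attach a small experiment, called an audit, to any learner with a sufficiently small sup-norm error. In the setting of Theorem 1(b) with $T\le d^{8/5}$, a single policy attains the minimax rate for $V^*$ and the minimax regret up to logarithms. There, inference on the optimal value involves no polynomial trade-off with regret.

### 1.2 Related works

*Inference for matrix completion.* Chen et al. (2019), Xia and Yuan (2021) and Chernozhukov et al. (2023) treat entries and linear forms. Duan, Li and Xia (2024) and Duan, Ma, Xia and Xu (2025) extend this theory to adaptive and dependent sampling. Our use of crude factor estimates as projection weights follows Fan and Liao (2022).

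*Inference on optimal values.* Luedtke and van der Laan (2016), Chen, Chen and Gao (2025) and Whitehouse et al. (2025) prove root-$T$ normality with observed covariates. They require a policy shortfall of $o(T^{-1/2})$ or a regression error of $o(T^{-1/4})$, which here means $T\gg d^2$. Value inference from adaptive data with observed covariates is studied by Duan, Ma, Jiang and Xia (2024) and Whitehouse, Brunskill and Syrgkanis (2026). Closest in spirit are Kong, Valiant and Brunskill (2020). They show that with linear rewards and observed Gaussian contexts, the optimal value can be estimated before a good policy can be learned.

*Nonsmooth functionals.* Approximating $|x|$, estimating the approximation without bias, and matching moments for lower bounds are ideas of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). See Wu and Yang (2016) for Poisson sampling, and Koltchinskii and Zhilova (2021) for efficiency thresholds under assumed smoothness. Our variance identity is a case of the Poisson chaos expansion (Last and Penrose, 2011). Our Fourier bound is a continuous form of Lindsey's lemma, as used by Chor and Goldreich (1988).

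*Bandit design.* Removing an arbitrary baseline by randomization appears in Greenewald et al. (2017). Greedy learning under diversity is due to Bastani, Bayati and Khosravi (2021). The audit allocates samples across scales as in multilevel Monte Carlo (Giles, 2008).

## 2 Matrix Completion Bandits and the Optimal Value

We write $\operatorname{av}_i$, $\operatorname{av}_j$ and $\operatorname{av}_{ij}$ for averages over $[d]$ or $[d]^2$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm of a tensor. Throughout,
$$d\log^3d\le T\le d^2,\qquad n:=T/d,\qquad \ell:=\log n,\qquad \delta:=(n\log d)^{-(q+2)/4}.$$
Constants $c,C$ depend only on the parameters $q,L,\sigma$ below, and $d$ is sufficiently large. Asymptotic statements are uniform over the model.

Requests $X_t=(i_t,j_t)$ are independent and uniform on $[d]^2$. After seeing $X_t$, the decision maker chooses $a_t\in\{0,1\}$ and receives $r_t=M_{a_t}(X_t)+\xi_t$. Given the matrices, the past and $(X_t,a_t)$, the noise has a centered $\sigma$-sub-Gaussian law that depends only on $(X_t,a_t)$. Let $\Delta:=M_1-M_0$.

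**Assumption 1 (Latent factors).** $\Delta_{ij}=u_i^\top v_j$, where $u_1,\dots,u_d\sim f$ and $v_1,\dots,v_d\sim g$ are independent. The unknown densities $f,g$ are supported on the unit ball of $\mathbb R^q$, $q\ge2$, and are bounded by $L$. The baseline $M_0$ is any matrix with entries in $[-1,1]$, and may depend on the factors.

The densities need not be continuous. We write $\mathbf U,\mathbf V$ for the $d\times q$ factor matrices. For a rule $\pi\in\{0,1\}^{d\times d}$, define
$$V(\pi):=\operatorname{av}_{ij}M_{\pi_{ij}}(i,j),\qquad V^*:=\operatorname{av}_{ij}\max_aM_a(i,j).$$
The regret is $R_T:=\mathbb E\sum_{t\le T}\big[\max_aM_a(X_t)-M_{a_t}(X_t)\big]$. Our target $V^*$ is the optimal value of the *realized* matrices. Probabilities include the draw of the factors.

The next assumption is used only for the sharper regret bound and for the lower bounds. When $q=2r$, it describes two rank-$r$ arms, as in the original MCB.

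**Assumption 2 (Diverse low-rank arms).** Let $\Pi$ project onto the first $\lceil q/2\rceil$ coordinates. Then $M_1=\mathbf U\Pi\mathbf V^\top$ and $M_0=-\mathbf U(I-\Pi)\mathbf V^\top$, and $f,g\ge1/L$ on the ball of radius $1/2$.

## 3 Policy Auditing and Regret Performance

### 3.1 A multiscale auditing algorithm

An *$h$-learner* runs for a fixed number $T_0\le T/2$ of rounds and returns a rule $\hat\pi$. With probability at least $1-1/d$, this rule must be optimal at every entry with $|\Delta_{ij}|>h$. Any estimator of $\Delta$ with sup-norm error $h$ gives such a rule. We require
$$3n^{-1/2}\le h\le n^{-1/4}\ell^{-3/2}.\tag{1}$$

In a *randomized* round, $a_t$ is a fair coin. Then $Y_t:=2(2a_t-1)r_t$ is sub-Gaussian with conditional mean $\Delta(X_t)$.

We need crude proxies for the factors. From $N_1=\lceil d\log^2d\rceil$ randomized rounds, form $\tilde\Delta=(d^2/N_1)\sum_tY_te_{i_t}e_{j_t}^\top$. Let $\tilde L,\tilde R$ contain its top $q$ left and right singular vectors. The *instruments* $\tilde u_i$ and $\tilde v_j$ are the projections onto the unit ball of $d^{-1/2}\tilde R^\top\tilde\Delta^\top e_i$ and $d^{-1/2}\tilde L^\top\tilde\Delta e_j$. Put
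$$A:=\operatorname{av}_i\tilde u_iu_i^\top,\qquad B:=\operatorname{av}_j\tilde v_jv_j^\top,\qquad G:=BA^\top .$$
In any later randomized round,
$$\mathbb E[Y_t\tilde v_{j_t}\mid i_t=i]=Bu_i,\qquad \mathbb E[Y_t\tilde u_{i_t}\mid j_t=j]=Av_j,\qquad \mathbb E[Y_t\tilde v_{j_t}\tilde u_{i_t}^\top]=G.\tag{2}$$
Moreover $\Delta_{ij}=(Av_j)^\top G^{-1}(Bu_i)$. These identities are exact, even though the instruments are inaccurate.

The audit has budget $N:=Th^2\ell^4+T^{3/4}d^{-1/5}$. For $0\le l\le J$, set
$$K_l:=2^{l-J}\sqrt n/3,\qquad n_l:=K_l^2,\qquad m_l:=N/n_l,$$
where $J\ge0$ is the least integer for which $K_0\le1/h$. Level $l$ observes about $m_l$ rows and columns, about $n_l$ times each.

> **Algorithm 1: learn and audit**
>
> 1. Run an $h$-learner to obtain $\hat\pi$. From then on, play $\hat\pi(X_t)$ in every round that is not randomized.
> 2. Randomize $N_1$ rounds and compute the instruments. Randomize $\lceil N\ell\rceil$ further rounds, and let $\hat G$ be their average of $Y_t\tilde v_{j_t}\tilde u_{i_t}^\top$.
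> 3. For $l=0,\dots,J$:
>    - Put each row in $\mathcal I_l$ and each column in $\mathcal J_l$, independently with probability $m_l/d$.
>    - For Poisson$(dn_l)$ rounds, randomize the requests with $i_t\in\mathcal I_l$. Store $Z_t=\hat G^{-1}Y_t\tilde v_{j_t}$ under row $i_t$.
>    - For another Poisson$(dn_l)$ rounds, randomize the requests with $j_t\in\mathcal J_l$. Store $W_t=Y_t\tilde u_{i_t}$ under column $j_t$.
> 4. Continue until round $T$.

### 3.2 Regret performance

**Theorem 1.** *Under Assumption 1 and (1), Algorithm 1 with any $h$-learner satisfies*
$$R_T\le R_{T_0}+C\big(Th^2\ell^5+T^{3/4}d^{-1/5}\ell+d\log^2d\big).$$
*There are polynomial-time $h$-learners, with $h$ satisfying (1) and $T_0=o(T)$, for which:*

*(a) $R_T\le C\sqrt{dT}\log^4d$ under Assumption 1;*

*(b) $R_T\le C(d\log^7d+T^{3/4}d^{-1/5}\log d)$ under Assumptions 1 and 2.*

Committing to an $h$-learner's rule already carries a regret bound of order $Th^2$. The first audit term exceeds this only by logarithms. For $T\le d^{8/5}$, part (b) gives $\widetilde O(d)$, which Theorem 4(b) shows is optimal up to logarithms.

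## 4 Value Inference by Debiasing to All Orders

### 4.1 Debiasing

With $s_{ij}:=2\hat\pi_{ij}-1$, we have $V^*=V(\hat\pi)+\rho$, where
$$\rho:=\tfrac12\operatorname{av}_{ij}\big(|\Delta_{ij}|-s_{ij}\Delta_{ij}\big).$$
The term $V(\hat\pi)$ is easy to estimate. For $t>T_0$, let $\psi_t=2r_t\mathbf 1\{a_t=\hat\pi(X_t)\}$ in randomized rounds and $\psi_t=r_t$ otherwise. Each $\psi_t$ is unbiased for $V(\hat\pi)$.

To estimate the shortfall $\rho$, we split $|x|$ into frequency bands. Let
$$\phi_K(x):=\frac2\pi\Big(\frac1K+\int_0^K\frac{1-\cos\omega x}{\omega^2}\,d\omega\Big),\qquad \phi_\infty(x)=|x|.$$
Each $\phi_K$ with $K<\infty$ is entire, and
$$\phi_{K'}(x)-\phi_K(x)=-\frac2\pi\int_K^{K'}\frac{\cos\omega x}{\omega^2}\,d\omega.\tag{3}$$
Put $K_{J+1}:=c_0\sqrt{n\log d}$ for a small constant $c_0>0$. Define
$$F_{0,ij}(x):=\phi_{K_0}(x)-s_{ij}x,\qquad F_{l,ij}:=\phi_{K_l}-\phi_{K_{l-1}}\quad(1\le l\le J+1).$$
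We estimate $\Phi_l:=\operatorname{av}_{ij}F_{l,ij}(\Delta_{ij})$ by
$$\hat\Phi_l:=\frac1{m_l^2}\sum_{i\in\mathcal I_l}\sum_{j\in\mathcal J_l}\sum_{\mu}F_{l,ij}^{(|\mu|)}(0)\prod_{(t,t')\in\mu}\frac{Z_t^\top W_{t'}}{n_l^2}.\tag{4}$$
Here $\mu$ ranges over all partial matchings, including the empty one, between the level-$l$ observations stored under row $i$ and those stored under column $j$. Level $J+1$ reuses the data of level $J$, with $m_{J+1}=m_J$ and $n_{J+1}=n_J$. Finally,
$$\hat\rho:=\frac12\sum_{l=0}^{J+1}\hat\Phi_l,\qquad \hat V:=\frac1{T-T_0}\sum_{t>T_0}\psi_t+\hat\rho .$$
We set $\hat\rho=0$ if $\hat G$ is singular or the audit is unfinished at round $T$.

The matchings need not be enumerated. Expand $\prod_t(1+\theta^\top Z_t/n_l)=\sum_\gamma P_\gamma\theta^\gamma$ over multi-indices $\gamma\in\mathbb N^q$, and define $Q_\gamma$ likewise from the $W_{t'}$. The products in (4) over matchings of size $k$ sum to $\sum_{|\gamma|=k}\gamma!P_\gamma Q_\gamma$. Thus $\hat V$ takes $T^{O(q)}$ arithmetic operations.

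### 4.2 Convergence rate and asymptotic normality

**Theorem 2.** *Under Assumption 1 and (1), for any $h$-learner, there is an event $\mathcal E$ of probability at least $1-C/\ell$ such that*
$$\mathbb E\big[|\hat\rho-\rho|\mathbf 1_{\mathcal E}\big]\le C\big(\delta+(T\ell)^{-1/2}\big).$$
*Consequently,*
$$|\hat V-V^*|=O_P\Big(T^{-1/2}+\Big(\frac d{T\log d}\Big)^{(q+2)/4}\Big).$$

The exponent has a simple origin. With $n$ observations of a row, one can recover frequencies up to $K\asymp\sqrt{n\log d}$. The characteristic function of $u^\top v$ is $O(|\omega|^{-q/2})$. By (3), the unrecovered frequencies contribute $O(K^{-1-q/2})$.

Let $\hat S^2$ be the sample variance of the $\psi_t$. Let $S_*^2$ be the variance, given the matrices, of one reward under the optimal rule.

**Theorem 3.** *In addition, suppose that the noise variances are bounded away from zero and that $T/(d/\log d)^{1+2/q}\to\infty$. Then $\hat S/S_*\to1$ in probability, and*
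$$\frac{\sqrt{T-T_0}\,(\hat V-V^*)}{\hat S}\longrightarrow N(0,1).$$

Hence $\hat V\pm z_{\alpha/2}\hat S/\sqrt{T-T_0}$ has asymptotic coverage $1-\alpha$. For the learners of Theorem 1, its width is asymptotically that of the usual interval based on $T$ rewards from the optimal policy itself.

### 4.3 Minimax lower bounds

**Theorem 4.** *Let the noise be $N(0,\sigma^2)$ with $\sigma>0$, and let $L$ be sufficiently large depending on $q$.*

*(a) For every adaptive policy and every estimator $\tilde V$, there are $f,g$ satisfying Assumptions 1 and 2 for which*
$$\mathbb P\big(|\tilde V-V^*|\ge c(T^{-1/2}+\delta)\big)\ge1/3 .$$

*(b) Under Assumption 2 with $f,g$ uniform on the unit ball, every rule $\tilde\pi$ learned from at most $T$ rounds has $\mathbb E[V^*-V(\tilde\pi)]\ge cd/T$. Every policy has $R_T\ge cd$.*

Part (a) matches Theorem 2, even for policies that ignore regret. Part (b) shows why evaluating a learned rule is not enough. For example, with two rank-two arms and $T=d^{3/2}$, every learned rule loses at least order $T^{-1/3}$, while $\hat V$ has error of order $T^{-1/2}$.

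Assumption 1 implies the usual margin condition $\mathbb P(|\Delta_{ij}|\le x)\le Cx$. The case $q=2$ therefore shows that the margin condition alone cannot guarantee an error below order $d/(T\log d)$.

## Appendix A Discussions

Our assumptions are not nested with those of Duan, Li and Xia (2024). We need no warm start, and under Assumption 1 alone the baseline is arbitrary. They allow deterministic factors and rectangular matrices, and track the noise level. Our constants depend on $q$, so the advantage of a higher rank concerns exponents.

We treat two arms and a known, fixed rank. The tuning constants depend on bounds for $L$ and $\sigma$. Omitting level $J+1$ removes $c_0$, and the same proof then gives Theorem 2 without the factor $\log d$ in $\delta$. We have not shown that optimal regret and optimal inference are simultaneously attainable when $T>d^{8/5}$, or without Assumption 2.

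## Appendix B Proofs of Main Results

The tuning implies
$$\frac1{2h}<K_0\le\frac1h,\quad J\le C\ell,\quad d^{3/10}\le m_l\le d,\quad N_1+N\ell=o(T),\quad \frac{n^{1/4}}N\le\frac{d^{-1/20}}{\sqrt T}.\tag{5}$$
Indeed, $m_J\ge d^{11/20}n^{-1/4}\ge d^{3/10}$, and $m_0/d\le4Nh^2/d\le4\ell^{-2}+4d^{-1/5}$. The other statements follow by substitution.

### B.1 Proof of Theorem 1

**Lemma 1.** *With probability at least $1-d^{-2}$, the singular values of $A$ and $B$ lie in $[c,1]$. On the same event, there are matrices $A_\circ,B_\circ$ with singular values in $[c,1]$ such that*
$$\operatorname{av}_i\|\tilde u_i-A_\circ u_i\|^2+\operatorname{av}_j\|\tilde v_j-B_\circ v_j\|^2\le C/\log d .$$
*This also holds for $q=1$, and for any sub-Gaussian unbiased observations $Y_t$ of the entries.*

*Step 1: cost of the audit.* Given $u$, the variable $u^\top v$ has density at most $C/\|u\|$. Also $\mathbb P(\|u\|\le x)\le Cx^2$. Hence
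$$\Delta_{ij}\text{ has a density bounded by }C.\tag{6}$$
Playing $\hat\pi$ therefore costs at most $Ch^2+1/d$ per round in expectation. A randomized round costs at most $1$. The expected number of randomized rounds is at most $N_1+\lceil N\ell\rceil+2(J+1)N$. Since $T/d\le d$, the first bound follows.

*Step 2: learner (a).* Compute instruments, and then randomize $T_1$ rounds. Estimate the three quantities in (2) by their empirical versions. For instance, estimate $Bu_i$ by $(d/T_1)\sum_tY_t\tilde v_{j_t}\mathbf 1\{i_t=i\}$. By Bernstein's inequality, all errors are at most $C\sqrt{d\log d/T_1}$ with probability $1-d^{-2}$.

Substituting into $\Delta_{ij}=(Av_j)^\top G^{-1}(Bu_i)$ gives a sup-norm error of the same order. Take $h=n^{-1/4}\ell^{-3/2}$ and $T_1=\lceil C\sqrt{dT}\,\ell^3\log d\rceil$. Then $T_1=o(T)$ because $\log d\le n^{1/3}$, and Step 1 gives (a).

*Step 3: learner (b).* Apply Hoeffding's inequality on a fixed finite net of the sphere. There are $c_1\in(0,1/3)$ and $c_2>0$ such that, with probability $1-e^{-cd}$, for every unit vector $\theta$:

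- at least $c_1d$ of the $v_j$ satisfy $\theta^\top v_j\ge1/4$;
- at most $c_1d/2$ of the $v_j$ satisfy $|\theta^\top v_j|\le c_2$.

The same holds for the $u_i$. The second property gives $d^{-1}\sum_{j\in S}v_jv_j^\top\succeq cI$ whenever $|S|\ge c_1d$.

Call a rule *balanced* if each arm receives a fraction at least $c_1$ of every row and column. First compute instruments for each $M_a$, using $Y_t=2r_t\mathbf 1\{a_t=a\}$. Start with the balanced rule $\pi_{ij}=(i+j)\bmod2$. In epoch $e=0,1,\dots$, play the current rule $\pi$ for $2^eN_1$ rounds, and then randomize $d$ rounds.

Fix an arm $a$. In this paragraph, $u_i,v_j,A,B,G$ and $Y_t$ refer to $M_a$. Put
$$B_i=\operatorname{av}_j\mathbf 1\{\pi_{ij}=a\}\tilde v_jv_j^\top,\qquad A_j=\operatorname{av}_i\mathbf 1\{\pi_{ij}=a\}\tilde u_iu_i^\top .$$
If $\pi$ is balanced, Lemma 1 and the preceding eigenvalue bound show that these matrices have bounded inverses. In the rounds that follow $\pi$, the vector $d\,r_t\tilde v_{j_t}\mathbf 1\{i_t=i,a_t=a\}$ is unbiased for $B_iu_i$. In the randomized rounds, $Y_t\tilde v_{j_t}\tilde u_{i_t}^\top\mathbf 1\{\pi_{ij_t}=a\}$ is unbiased for $B_iA^\top$. We estimate $A_jv_j$, $A_jB^\top$ and $G$ in the same way. Since $2^eN_1\le d^2$, Bernstein's inequality bounds the errors of all these sample means by $\epsilon_e=C\sqrt{d\log d/(2^eN_1)}$, with probability $1-d^{-3}$. Solving the linear systems gives $\hat x_i,\hat y_j$ within $C\epsilon_e$ of $A^{-\top}u_i$ and $B^{-\top}v_j$. With $\bar G$ the estimate of $G$, set
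$$\hat M_a(i,j)=\hat y_j^\top\bar G\hat x_i=(B^\top\hat y_j)^\top(B^{-1}\bar G\hat x_i).$$

Combining the arms, $\hat M_1-\hat M_0$ has entries $\hat u_i^\top\hat v_j$, where $\hat u_i,\hat v_j$ are within $C\epsilon_e=o(1)$ of the full factors. The next rule is greedy for this estimate, with ties broken by parity. The first property above, with $\theta=\pm\hat u_i/\|\hat u_i\|$, shows that row $i$ is balanced. If $\hat u_i=0$, parity balances it. Columns are treated identically, so the induction continues.

By (6), each epoch after the first costs $O(d\log d)$, so $R_{T_0}\le Cd\log^2d$. Stop after the last epoch with $2^eN_1\le T/\ell$. Then $T_0=o(T)$, and we have an $h$-learner with $h=C\sqrt{\ell\log d/n}$. This $h$ satisfies (1), and Step 1 gives (b). ∎

### B.2 Proof of Theorem 2

For an array of functions $F_{ij}$ and $k\ge0$, write $F^k_{ij}:=F_{ij}^{(k)}(\Delta_{ij})$. Define
$$\alpha_k:=\big(\operatorname{av}_{ij}|F^k_{ij}|^2\big)^{1/2},$$
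$$\beta_k:=\big(\operatorname{av}_i\|\operatorname{av}_jF^k_{ij}v_j^{\otimes k}\|_{\rm F}^2\big)^{1/2}+\big(\operatorname{av}_j\|\operatorname{av}_iF^k_{ij}u_i^{\otimes k}\|_{\rm F}^2\big)^{1/2}.$$
Lemma 2 bounds the error of (4) by these quantities, and Lemma 3 estimates them.

**Lemma 2.** *Let the $\sigma$-field $\mathcal G$ determine the factors, entire functions $F_{ij}$, and an event $\mathcal E_0$. Let $1\le m\le d$ and $\bar n,\nu\ge1$. Suppose that on $\mathcal E_0$, given $\mathcal G$, rows and columns are selected independently with probability $m/d$. Each independently receives Poisson$(\bar n)$ i.i.d. vectors, with second moment matrix at most $\nu I$ and mean within $(m\bar n)^{-1/2}$ of its factor. Form $\hat\Phi$ as in (4), and let $\Phi=\operatorname{av}_{ij}F_{ij}(\Delta_{ij})$.*

*If $\mathbb E[\alpha_k\mathbf 1_{\mathcal E_0}]\le\alpha b^k$ and $\mathbb E[\beta_k\mathbf 1_{\mathcal E_0}]\le\beta b^k$ for all $k\ge0$, and $16\nu\sqrt q\,b\le\bar n$, then*
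$$\mathbb E\big[|\hat\Phi-\Phi|\mathbf 1_{\mathcal E_0}\big]\le16\,e^{16\nu b^2/\bar n}\Big(\frac\beta{\sqrt m}+\frac\alpha m\Big).$$

**Lemma 3.** *The following bounds hold with $C$ independent of $k$.*

*(a) Let $F_{ij}=\phi_{K'}-\phi_K$ with $1\le K<K'$. Then*
$$\mathbb E\alpha_k\le C(K')^kK^{-3/2},\qquad \mathbb E\beta_k\le C(K')^k\big(K^{-1-q/2}+K^{-3/2}d^{-1/2}\big).$$
*For $k=0$, we may take $K'=\infty$.*

*(b) Let $F_{ij}=F_{0,ij}$, and let $\mathcal H$ be the event that the $h$-learner succeeds. Then*
$$\mathbb E[\alpha_k\mathbf 1_{\mathcal H}]\le CK_0^{k-3/2},\qquad \mathbb E[\beta_k\mathbf 1_{\mathcal H}]\le C\ell^{3/2}K_0^{k-2}.$$

*Step 1: the good event.* The Poisson phases have total mean length $2d\sum_{l\le J}n_l\le8T/27$. By (5), the audit finishes on time with probability $1-O(1/T)$. For the analysis we let it run to completion.

Let $\mathcal G$ be generated by the matrices and the first two steps of Algorithm 1. Let $\mathcal E_0$ be the event that $\mathcal H$ holds, the conclusion of Lemma 1 holds, and $\|\hat G^{-1}-G^{-1}\|\le N^{-1/2}$. Since $\mathbb E\|\hat G-G\|_{\rm F}^2\le C/(N\ell)$, Chebyshev's inequality gives $\mathbb P(\mathcal E_0)\ge1-C/\ell$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and the audit finishes on time.

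Replacing $(Z_t,W_t)$ by $(A^\top Z_t,A^{-1}W_t)$ leaves (4) unchanged. By (2), these vectors have means $A^\top\hat G^{-1}Bu_i$ and $v_j$. Since $A^\top G^{-1}B=I$, on $\mathcal E_0$ the first mean is within $N^{-1/2}=(m_ln_l)^{-1/2}$ of $u_i$. The second moments are bounded by a constant $\nu\ge1$. Poisson splitting makes the samples of different rows and columns independent.

Lemma 2 therefore applies at every level, with $b=K_l$. Its condition on $b$ holds because $K_l/n_l\to0$ uniformly in $l\le J+1$.

*Step 2: levels $0$ to $J$.* Here $b^2/n_l=1$. Use Lemma 3, together with $q\ge2$ and $m_l=N/K_l^2\le d$. This gives
$$\sum_{l\le J}\mathbb E\big[|\hat\Phi_l-\Phi_l|\mathbf 1_{\mathcal E_0}\big]\le C\sum_{l\le J}\Big(\frac{\ell^{3/2}}{K_l\sqrt N}+\frac{K_l^{1/2}}N\Big)\le C\Big(\frac{h\ell^{3/2}}{\sqrt N}+\frac{n^{1/4}}N\Big)\le\frac C{\sqrt{T\ell}}.$$

*Step 3: level $J+1$.* Choose $c_0$ so that $144\nu c_0^2\le1/25$. The exponential factor in Lemma 2 is then at most $d^{1/25}$. By Lemma 3(a) and (5), the expected error on $\mathcal E_0$ is at most
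$$Cd^{1/25}\Big(\frac{n^{-(q+2)/4}}{d^{3/20}}+\frac{d^{-1/20}}{\sqrt T}\Big)\le C\big(\delta+(T\ell)^{-1/2}\big).$$

*Step 4: the omitted frequencies.* We have $2\rho-\sum_l\Phi_l=\operatorname{av}_{ij}(\phi_\infty-\phi_{K_{J+1}})(\Delta_{ij})$. Its absolute value is at most the corresponding $\beta_0$. By Lemma 3(a), its expected absolute value is at most $C(\delta+n^{-1/4}T^{-1/2})$. This proves the bound on $\hat\rho$.

Finally, condition on the matrices, the learning phase, the sets $\mathcal I_l,\mathcal J_l$ and the phase lengths. Actions after $T_0$ do not use rewards observed after $T_0$. The $\psi_t$ are therefore independent, with mean $V(\hat\pi)$ and bounded fourth moments. Their average has error $O_P(T^{-1/2})$. ∎

### B.3 Proof of Theorem 3

The condition on $T$ is equivalent to $\sqrt T\delta\to0$. Hence $\hat\rho-\rho=o_P(T^{-1/2})$.

Condition as in the last paragraph, and let $p_t$ be the conditional probability that round $t$ is randomized. The variance of $\psi_t$ differs by $O(p_t)$ from the variance of a reward under $\hat\pi$. By (5), $\mathbb E\sum_tp_t=o(T)$. By (6), $\hat\pi$ differs from the optimal rule on an $o_P(1)$ fraction of entries. So the average conditional variance is $S_*^2+o_P(1)$, and $S_*$ is bounded away from zero.

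Lyapunov's theorem gives the normal limit for the average of the $\psi_t$. Chebyshev's inequality gives $\hat S^2-S_*^2\to0$ in probability. Slutsky's theorem completes the proof. ∎

### B.4 Proof of Theorem 4

*Step 1: removing adaptivity.* Let $\tau^2=\sigma^2/(2n)$. Consider the experiment that reveals $\mathbf V$ and $y_i=u_i+\tau z_i$, where the $z_i$ are independent $N(0,I_q)$.

Draw all requests in advance. With probability at least $1-de^{-n/3}$, independently of the factors, no row is requested more than $2n$ times. The potential rewards of *both* arms in row $i$ then form a vector $D_iu_i+N(0,\sigma^2I)$. The matrix $D_i$ is determined by $\mathbf V$ and the requests, and $D_i^\top D_i\preceq2nI$. Given the factors, this vector has the same law as
$$D_iy_i+N(0,\sigma^2I-\tau^2D_iD_i^\top).$$
On this event, any bandit policy can thus be simulated from $(y,\mathbf V)$.

*Step 2: an oscillating perturbation.* Give the sphere $S^{q-1}$ its uniform probability measure, and let $\mathcal C\chi(\theta')=\int|\theta^\top\theta'|\chi(\theta)\,d\theta$. Let $p_k$ be the orthonormal polynomials for the law of $\theta_1$. Then $p_k(\theta_1)$ is a spherical harmonic of degree $k$. We use two classical facts.

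- On spherical harmonics of even degree $k\ge2$, the operator $\mathcal C$ acts as a scalar of modulus $c_q\,\Gamma(\frac{k-1}2)/\Gamma(\frac{k+q+1}2)\asymp k^{-1-q/2}$ (Groemer, 1996, Section 3.4).
- For all $k$, $|p_k(x)|\le CE(x)$, where $E(x)=(1-x^2)^{-(q-2)/4}$ (Nevai, Erdélyi and Magnus, 1994).

The function $E(\theta_1)^2$ is integrable. So if $|H|\le CE$ and $\|H\|_2\ge c$, at least half of $\|H\|_2^2$ comes from a fixed belt $|\theta_1|\le1-c'$. On that belt $H$ is bounded.

Let $k$ be the least even integer above $C_1\sqrt{n\log d}$, for a large constant $C_1$. Set
$$\chi(\theta)=c(1-\theta_1^2)^qp_k(\theta_1),$$
with $c$ chosen so that $|\chi|\le1$. The belt argument for $H=p_k$ gives $\|\chi\|_2\ge c$. The function $\chi$ is a combination, with bounded coefficients, of the $p_{k'}$ with $k'$ even and $|k'-k|\le2q$. The belt argument therefore also applies to $H=k^{1+q/2}\mathcal C\chi$, and gives
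$$\|\mathcal C\chi\|_1\asymp\|\mathcal C\chi\|_2\asymp k^{-1-q/2}\asymp\delta .$$

Let $\zeta=\frac12(\operatorname{sign}\mathcal C\chi-\int\operatorname{sign}\mathcal C\chi)$, and let $f_0$ be the uniform density on the unit ball. Define
$$f_\pm(u)=f_0(u)\big(1\pm\tfrac12\chi(u/\|u\|)\big),\qquad g(v)=f_0(v)\big(1+\tfrac12\zeta(v/\|v\|)\big).$$
These are admissible densities.

*Step 3: the two hypotheses are indistinguishable.* All moments of $f_+-f_-$ of degree below $k_0:=k-2q$ vanish. Its Fourier transform at $\xi$ is thus at most $2\min\{1,(e\|\xi\|/k_0)^{k_0}\}$ in modulus.

Let $\varrho$ be the convolution of $f_+-f_-$ with the $N(0,\tau^2I)$ density. Fourier inversion, split at $\|\xi\|=k_0/e^2$, gives
$$\|\varrho\|_\infty\le C\tau^{-q}\big(e^{-k_0}+e^{-c\tau^2k_0^2}\big)\le d^{-2}$$
when $C_1$ is large. The region $\|y\|>2$ contributes at most $Ce^{-cn}$ to the next integral, by the Gaussian tail bound. Hence
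$$\int(1+\|y\|)|\varrho(y)|\,dy\le Cd^{-2}.\tag{7}$$
The laws of $(y,\mathbf V)$ under $(f_+,g)$ and $(f_-,g)$ are therefore within $C/d$ in total variation.

*Step 4: the values are separated.* Define
$$\Psi(u)=\operatorname{av}_j\max\{u^\top\Pi v_j,\,-u^\top(I-\Pi)v_j\},$$
so that $V^*=\operatorname{av}_i\Psi(u_i)$. The function $\Psi$ is $1$-Lipschitz. It equals $\frac12\operatorname{av}_j|u^\top v_j|$ plus a linear function. Hence
$$\int\Psi\,(f_+-f_-)=\frac q{2(q+1)}\operatorname{av}_j\|v_j\|\,\mathcal C\chi(v_j/\|v_j\|).$$
This has mean $\eta:=\frac{q^2}{8(q+1)^2}\|\mathcal C\chi\|_1\asymp\delta$ and standard deviation $O(\eta/\sqrt d)$.

The value $V^*$ can fluctuate on the scale $d^{-1/2}$, which may exceed $\eta$. We remove this fluctuation by subtracting an observable quantity. Let $D=V^*-\operatorname{av}_i\Psi(y_i)$. Given $\mathbf V$, it is an average of $d$ independent terms, and its variance is at most $q\tau^2/d\le C/T$. Let $\mu_\pm(\mathbf V)$ be its conditional means under the two hypotheses.

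Suppose first that $\eta\ge C_2T^{-1/2}$ for a large constant $C_2$. Then $\eta\ge1/d$. By (7), $\mu_+-\mu_-\ge0.9\eta$ with probability $1-o(1)$. Under each hypothesis, $|D-\mu_\pm|\le\eta/10$ with probability at least $0.99$.

Suppose $|\tilde V-V^*|<\eta/4$ with probability above $2/3$ under both hypotheses. Simulate $\tilde V$ as in Step 1, and compare $\tilde V-\operatorname{av}_i\Psi(y_i)$ with $(\mu_++\mu_-)/2$. This identifies each hypothesis with probability at least $0.65-o(1)$, contradicting Step 3.

If instead $\eta<C_2T^{-1/2}$, a lower bound of $cT^{-1/2}$ suffices. Compare $f=g=f_0$ with the instance in which every $u_i$ is multiplied by $1-\epsilon$, where $\epsilon=cT^{-1/2}$. Given the unscaled factors, the two histories have Kullback–Leibler divergence at most $T\epsilon^2/(2\sigma^2)$. Their total variation distance is thus at most $0.1$ for small $c$. The values differ by $\epsilon V^*$, and $V^*\to\frac12\mathbb E|u^\top v|>0$ in probability. Le Cam's two-point inequality completes the proof of (a).

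*Step 5: proof of (b).* Work in the Gaussian experiment, and fix $(i,j)$. Reflecting $u_i$ across $v_j^\perp$ preserves $f_0$ and reverses the sign of $\Delta_{ij}$. If $|\Delta_{ij}|\le\tau\|v_j\|$, the reflection moves $u_i$ by at most $2\tau$. Any decision then errs with average probability at least $c$ over the two points. Therefore
$$\mathbb E[V^*-V(\tilde\pi)]\ge c\,\mathbb E\big[|u^\top v|\mathbf 1\{|u^\top v|\le\tau\|v\|\}\big]\ge c\tau^2\ge cd/T.$$
At every round, a policy applies a possibly randomized rule learned from earlier rounds. Summing over rounds gives $R_T\ge cd$. ∎

## Appendix C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

A density bounded by $L$ on the unit ball gives mass at most $Cx$ to any slab of width $x$. So the factors have second moment matrices at least $cI$. By Hoeffding's inequality, $\mathbf U^\top\mathbf U\succeq cdI$ and $\mathbf V^\top\mathbf V\succeq cdI$ with probability $1-e^{-cd}$. Then $\sigma_q(\Delta)\ge cd$.

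Truncate $Y_t$ at $C\sqrt{\log d}$. With probability $1-d^{-3}$ this changes no observation, and it changes each conditional mean by at most $d^{-3}$. The matrix Bernstein inequality (Tropp, 2012) gives, with probability $1-O(d^{-3})$,
$$\|\tilde\Delta-\Delta\|\le C\sqrt{\frac{d^3\log d}{N_1}}+C\frac{d^2\log^{3/2}d}{N_1}\le\frac{Cd}{\sqrt{\log d}}.$$

Put $A_\circ=d^{-1/2}\tilde R^\top\mathbf V$, so that $\|A_\circ\|\le1$. Since $\Delta\tilde R=\sqrt d\,\mathbf UA_\circ^\top$,
$$d\,\sigma_q(A_\circ)\ge\sigma_q(\Delta\tilde R)\ge\sigma_q(\Delta)-2\|\tilde\Delta-\Delta\|\ge cd.$$
Projection onto the unit ball is nonexpansive and fixes $A_\circ u_i$. Hence
$$\operatorname{av}_i\|\tilde u_i-A_\circ u_i\|^2\le d^{-2}\|(\tilde\Delta-\Delta)\tilde R\|_{\rm F}^2\le C/\log d.$$
It follows that $A=A_\circ\mathbf U^\top\mathbf U/d+o(1)$ has smallest singular value at least $c$. Clearly $\|A\|\le1$. The argument for columns is symmetric. ∎

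### C.2 Proof of Lemma 2

Work conditionally on $\mathcal G$ and on $\mathcal E_0$. Put $\lambda=2\sqrt{\nu/\bar n}$.

*Step 1: one row.* Let a row's vectors $Z_t$ have mean $x=u_i+\varepsilon_i$ and second moment matrix $\Sigma$. Define symmetric tensors $\tilde\Gamma^k$ by
$$\tilde P(\theta):=e^{-\theta^\top x}\prod_t(1+\theta^\top Z_t/\bar n)=\sum_{k\ge0}\langle\tilde\Gamma^k,\theta^{\otimes k}\rangle/k!.$$
The Poisson identity $\mathbb E\prod_t(1+H(Z_t))=\exp(\bar n\,\mathbb EH(Z))$ gives
$$\mathbb E\tilde P(\theta)=1,\qquad \mathbb E\tilde P(\theta)\tilde P(\theta')=\exp(\theta^\top\Sigma\theta'/\bar n).$$
The same identity shows that $\prod_t(1+R\|Z_t\|)$ is square integrable for every $R$, so we may compare coefficients. For a symmetric tensor $H$, this gives
$$\mathbb E\langle\tilde\Gamma^k,H\rangle^2=k!\,\bar n^{-k}\langle H,\Sigma^{\otimes k}H\rangle\le k!(\nu/\bar n)^k\|H\|_{\rm F}^2.$$
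Symmetrization extends the inequality to every $H$.

Now let $P_i(\theta)=(d/m)\mathbf 1\{i\text{ is selected}\}\prod_t(1+\theta^\top Z_t/\bar n)$. Define symmetric tensors $\Gamma_i^k$ by
$$P_i(\theta)e^{-\theta^\top u_i}=1+\sum_{k\ge0}\langle\Gamma_i^k,\theta^{\otimes k}\rangle/k!.\tag{8}$$
The left side equals $(d/m)\mathbf 1\{i\text{ is selected}\}\tilde P(\theta)e^{\theta^\top\varepsilon_i}$. Thus $\mathbb E\Gamma_i^0=0$, and $\mathbb E\Gamma_i^k=\varepsilon_i^{\otimes k}$ for $k\ge1$. The latter has norm at most $m^{-1/2}\lambda^k$. The binomial expansion and Minkowski's inequality give
$$\|\langle\Gamma_i^k,H\rangle\|_{L^2}\le\sqrt{(d/m)\,k!}\,\big(\sqrt{\nu/\bar n}+\|\varepsilon_i\|\big)^k\|H\|_{\rm F}\le\sqrt{(d/m)\,k!}\,\lambda^k\|H\|_{\rm F}.$$
The rows are independent. Treating the mean and variance separately, we obtain for any fixed tensors $H_i$
$$\big\|\operatorname{av}_i\langle\Gamma_i^k,H_i\rangle\big\|_{L^2}\le\frac{2\sqrt{k!}\,\lambda^k}{\sqrt m}\big(\operatorname{av}_i\|H_i\|_{\rm F}^2\big)^{1/2}.\tag{9}$$
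Define $Q_j$ and $\Lambda_j^k$ for the columns in the same way. They also satisfy (9).

*Step 2: expanding the estimator.* Let $\mathsf F_{ij}(x,y)=F_{ij}(x^\top y)$. Differentiate it at the origin in $k$ directions $Z_t$ in $x$ and $k'$ directions $W_{t'}$ in $y$. The result is zero unless $k=k'$. In that case it is $F_{ij}^{(k)}(0)$ times the permanent of $(Z_t^\top W_{t'})$. Hence (4) says
$$\hat\Phi=\operatorname{av}_{ij}P_i(\nabla_x)Q_j(\nabla_y)\mathsf F_{ij}(0,0).$$
Expand each derivative in a Taylor series about $(u_i,v_j)$. The series converge absolutely, since $\mathsf F_{ij}$ is entire and $P_i,Q_j$ are polynomials. By (8),
$$\begin{aligned}\hat\Phi-\Phi={}&\sum_{k\ge0}\frac1{k!}\Big(\operatorname{av}_i\langle\Gamma_i^k,\operatorname{av}_jF^k_{ij}v_j^{\otimes k}\rangle+\operatorname{av}_j\langle\Lambda_j^k,\operatorname{av}_iF^k_{ij}u_i^{\otimes k}\rangle\Big)\\&+\sum_{k,k'\ge0}\frac1{k!\,k'!}\operatorname{av}_{ij}\big\langle\Gamma_i^k\otimes\Lambda_j^{k'},\nabla_x^k\nabla_y^{k'}\mathsf F_{ij}(u_i,v_j)\big\rangle .\end{aligned}$$
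By the product rule and $\|u_i\|,\|v_j\|\le1$,
$$\|\nabla_x^k\nabla_y^{k'}\mathsf F_{ij}(u_i,v_j)\|_{\rm F}\le\sum_{s\le\min(k,k')}\binom ks\binom{k'}ss!\,q^{s/2}\,|F_{ij}^{k+k'-s}|.$$
Apply (9) to the single sum. For the double sum, apply (9) to the rows given the columns, and then coordinatewise to the columns. This gives
$$\|\hat\Phi-\Phi\|_{L^2}\le\frac2{\sqrt m}\sum_k\frac{\lambda^k\beta_k}{\sqrt{k!}}+\frac4m\sum_{k,k',s}\frac{\lambda^{k+k'}}{\sqrt{k!\,k'!}}\binom ks\binom{k'}ss!\,q^{s/2}\alpha_{k+k'-s}.$$

*Step 3: summation.* Multiply by $\mathbf 1_{\mathcal E_0}$ and take expectations. By Cauchy–Schwarz, $\sum_kz^k/\sqrt{k!}\le\sqrt2e^{z^2}$. The first term is thus at most $2\sqrt2\,\beta e^{\lambda^2b^2}/\sqrt m$. For the second, use
$$\frac{\binom ks\binom{k'}ss!}{\sqrt{k!\,k'!}}\le\frac{2^{(k+k')/2}}{\sqrt{(k-s)!\,(k'-s)!}}.$$
Summing over $s$, $k-s$ and $k'-s$ bounds it by
$$\frac{4\alpha}m\sum_{s\ge0}(2\lambda^2\sqrt q\,b)^s\cdot2e^{4\lambda^2b^2}\le\frac{16\alpha}me^{4\lambda^2b^2},$$
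because $2\lambda^2\sqrt q\,b\le1/2$. Since $4\lambda^2=16\nu/\bar n$, the lemma follows. ∎

### C.3 Proof of Lemma 3

Let $u\sim f$ and $v\sim g$. For every $k\ge0$ and $\omega>0$, Plancherel's theorem in $\mathbb R^q$ gives
$$\mathbb E_u\big\|\mathbb E_ve^{\mathrm i\omega u^\top v}v^{\otimes k}\big\|_{\rm F}^2\le L\Big(\frac{2\pi}\omega\Big)^q\int g(v)^2\|v\|^{2k}dv\le L^2\Big(\frac{2\pi}\omega\Big)^q.\tag{10}$$
The left side is also at most $1$. For any tensor-valued function $H(u,v)$, independence gives
$$\mathbb E\operatorname{av}_i\|\operatorname{av}_jH(u_i,v_j)\|_{\rm F}^2\le\mathbb E_u\|\mathbb E_vH\|_{\rm F}^2+d^{-1}\mathbb E\|H\|_{\rm F}^2.\tag{11}$$
Both bounds also hold with rows and columns exchanged.

*(a)* By (3), $F^{(k)}(x)=-\frac2\pi\int_K^{K'}\omega^{k-2}\cos(\omega x+k\pi/2)\,d\omega$. By (6) and Plancherel's theorem on the line,
$$\mathbb E\alpha_k^2\le C\int_K^{K'}\omega^{2k-4}d\omega\le C(K')^{2k}K^{-3}.$$
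By (10) and Minkowski's inequality,
$$\big(\mathbb E_u\|\mathbb E_vF^{(k)}(u^\top v)v^{\otimes k}\|_{\rm F}^2\big)^{1/2}\le C\int_K^{K'}\omega^{k-2-q/2}d\omega\le C(K')^kK^{-1-q/2}.$$
Now (11) gives the bound on $\beta_k$.

*(b)* For $k\ge2$, the derivative $F_{0,ij}^{(k)}$ is given by the same integral over $[0,K_0]$. The two bounds above become
$$\int_0^{K_0}\omega^{2k-4}d\omega\le K_0^{2k-3},\qquad \int_0^{K_0}\omega^{k-2}\min(1,\omega^{-q/2})\,d\omega\le C\ell K_0^{k-2}.$$
With (11) and $K_0\le d$, these prove the claim for $k\ge2$.

For $k\in\{0,1\}$, put $w(x)=\min(1,h/|x|)$. Integration by parts in (3) gives $|\phi_{K_0}(x)-|x||\le Chw(x)$. Since $\phi_{K_0}'(x)=\frac2\pi\int_0^{K_0}\omega^{-1}\sin(\omega x)\,d\omega$, we likewise have $|\phi_{K_0}'(x)-\operatorname{sign}x|\le Cw(x)$. On $\mathcal H$, $s_{ij}=\operatorname{sign}\Delta_{ij}$ whenever $|\Delta_{ij}|>h$. Therefore, on $\mathcal H$,
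$$|F^k_{ij}|\le Ch^{1-k}w(\Delta_{ij}),\qquad k=0,1.$$
The right side does not depend on the learner.

By (6), $\mathbb Ew(u^\top v)^2\le Ch$. The conditional density bound $C/\|u\|$ gives $\mathbb E_vw(u^\top v)\le\min(1,Ch\ell/\|u\|)$. Since $\mathbb P(\|u\|\le x)\le Cx^2$, the square of this bound has expectation at most $Ch^2\ell^3$.

Apply (11) to $w$, and use $h\ge1/d$. We obtain $\mathbb E[\alpha_k\mathbf 1_{\mathcal H}]\le Ch^{3/2-k}$ and $\mathbb E[\beta_k\mathbf 1_{\mathcal H}]\le Ch^{2-k}\ell^{3/2}$. Since $K_0\asymp1/h$, the proof is complete. ∎
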